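# Random-Weighting K-means Centroids Conditional on the Sampled Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random-weighting K-means draw consists of a partition and $K$ centroids in $\mathbb R^d$. Ng and Newton show that the centroids are asymptotically normal when the partition is fixed in advance. We determine, for fixed $K$ and $d$, when this remains true conditional on the partition actually drawn. Assume a finite second moment and a unique population optimum with nonsingular within-cluster covariances. Then it remains true if and only if the posterior collapses to one partition, and this happens if and only if a quadratic margin condition holds.

We then describe the failure for positive continuous densities, assuming also a tail bound, centroids in general position and a nonsingular Hessian. Of the $Kd$ Gaussian directions, exactly $s$ survive, where $s=\max(d+2-K,0)$ for $d\ge2$ and $s=1$ for $d=1$. In the orthogonal directions the partition determines the centroids to order exactly $1/n$. The smallest credible set of a given level contains order $n^{(Kd-s)/2}$ partitions.

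## 1 Introduction

### 1.1 Fixed and sampled partitions

Consider one draw of the random-weighting (RW) K-means procedure of Ng and Newton (n.d.). A single set of exponential weights produces both the cluster assignments and the centroids. Theorems 5.1 and 5.2 of that paper give consistency of each. Its Theorem 5.3 holds a partition fixed and shows that the weighted cluster means are asymptotically normal about the unweighted ones.

This resembles the Bayesian posterior of the centroids given the partition. The corresponding RW quantity, however, is the law of the centroids given that the weights *selected* the partition. We ask whether Theorem 5.3 extends to this law.

Under the basic Assumption A below, it extends only when no uncertainty about the partition is left (Theorem 2.1). Under the further Assumption B, which describes overlapping clusters, we find the sharp conditional scale (Theorem 2.2) and the correct conditional limit (Theorem 2.3). In particular, when $K\ge d+2\ge4$, the conditional spread of every centroid is of order $1/n$ rather than $1/\sqrt n$.

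### 1.2 Related results

Pollard (1982a) proves a central limit theorem for K-means, and Lyddon et al. (2019) give sandwich limits for randomly weighted loss minimizers. These are marginal statements, and so is the $\sqrt n$-scale stability analysis of Shamir and Tishby (2008). Chen and Witten (2023) condition on K-means assignments to obtain selective tests for Gaussian data. They also condition on nuisance statistics, which leaves a one-dimensional truncated law. Levrard (2015) uses a margin condition as a sufficient condition for fast risk rates. To our knowledge, neither the equivalence nor the conditional limit proved here has appeared before.

We borrow two ideas. Recovering the generators of a Voronoi diagram by reflections is classical (Ash and Bolker, 1985; Hartvigsen, 1992; Schoenberg et al., 2003). Writing the density of a minimizer as an intensity of stationary points, times a probability of global optimality, follows Skovgaard (1990).

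## 2 Theoretical properties

### 2.1 Setup

Fix $d\ge1$ and $K\ge2$. Let $y_1,y_2,\ldots$ be i.i.d. from $F_*$, independent of i.i.d. standard exponential weights $W_i$. Write $P$ for their joint law and $\mathbf y=(y_1,\ldots,y_n)$. For $a=(a_1,\ldots,a_K)\in\mathbb R^{Kd}$, put
$$
\ell_a(y)=\min_k|y-a_k|^2,\qquad L_n(a)=\sum_{i=1}^nW_i\ell_a(y_i),\qquad R(a)=\int\ell_a\,dF_*.
$$
Let $k_a(y)$ index the nearest centroid, taking the lowest index at ties, and let $z(a)=(k_a(y_i))_{i\le n}$. For a labelling $z$, let $m^w(z)$ and $\hat m(z)$ be the vectors of weighted and unweighted cluster means. We call $a$ a *fixed point* if $a=m^w(z(a))$.

**Assumption A.** $F_*$ has a finite second moment. Up to ordering, $R$ has a unique minimizer $a^*$, with $K$ distinct centroids. The conditional covariance $V_k$ of $F_*$ on each Voronoi cell of $a^*$ is positive definite.

The cells of $a^*$ then have masses $p_k>0$, means $a_k^*$, and $F_*$-null boundaries (Graf and Luschgy, 2000, Section 4). Set
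$$
D=\operatorname{diag}(p_kI_d),\qquad V=\operatorname{diag}(V_k/p_k).
$$

An RW draw is a measurably chosen global minimizer $\mu^w$ of $L_n$, together with $z^w=z(\mu^w)$. We number its clusters by matching $\hat m(z^w)$ to $a^*$, so the labels add no information to the data and the unlabelled partition. The normalized weighted empirical measure converges to $F_*$ in quadratic Wasserstein distance. Hence $\mu^w\to a^*$ in probability (Pollard, 1982b; Ng and Newton, Theorem 5.1).

Write $\langle y\rangle=1+|y|$ and
$$
g_{kl}(a,y)=\tfrac12\left(|y-a_l|^2-|y-a_k|^2\right),\qquad
S_a(t)=\Big\{y:\min_{l\ne k_a(y)}g_{k_a(y),l}(a,y)\le t\langle y\rangle\Big\}.
$$
On bounded regions, $S_a(t)$ is a layer of width of order $t$ around the cell boundaries. For random laws, $\rightsquigarrow$ denotes convergence in probability in the bounded-Lipschitz metric.

### 2.2 A necessary and sufficient condition

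Define $\Delta_n=\sqrt n\,\{\mu^w-\hat m(z^w)\}$. With this scaling, the fixed-partition limit of Ng and Newton for the cells of $a^*$ is $N(0,V)$.

**Theorem 2.1 (Margin criterion).** *Under Assumption A, the following are equivalent.*

*(a) $\mathcal L(\Delta_n\mid\mathbf y,z^w)\rightsquigarrow N(0,V)$.*

*(b) $\max_zP(z^w=z\mid\mathbf y)\to1$ in probability.*

*(c) $F_*(S_{a^*}(t))=o(t^2)$ as $t\downarrow0$.*

We will see that $\mathcal L(\Delta_n\mid\mathbf y)\rightsquigarrow N(0,V)$ under Assumption A alone. The marginal limit therefore cannot reveal a failure of (a).

### 2.3 Overlapping clusters

**Assumption B.**

1. $F_*$ has a continuous density $f$ with $0<f(y)\le C\langle y\rangle^{-\alpha}$ for all $y$ and some $\alpha>d+2$.
2. Any $d+1$ or fewer of the $a_k^*$ are affinely independent, and no $d+2$ lie on a sphere.
3. The Hessian $2\Gamma$ of $R$ at $a^*$ is positive definite.

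Write $k\sim l$ if the closed cells of $a_k^*$ and $a_l^*$ meet, with $k\ne l$. Let $Q_{kl}(a)$ be the linear reflection in the hyperplane orthogonal to $a_k-a_l$, and define
$$
\mathcal N(a)=\{h\in\mathbb R^{Kd}:h_l=Q_{kl}(a)h_k\text{ whenever }k\sim l\},\qquad \mathcal N=\mathcal N(a^*).
$$
Lemma 4.1 shows that $\mathcal N$ has dimension $s$ and codimension $r$, where
$$
s=\begin{cases}1,&d=1,\\ \max(d+2-K,0),&d\ge2,\end{cases}\qquad r=Kd-s.
$$
Fix an orthonormal basis adapted to $\mathcal N\oplus\mathcal N^\perp$. Let $\tilde\mu_n$ be the coordinatewise conditional median of $\mu^w$ given $(\mathbf y,z^w)$ in this basis.

**Theorem 2.2 (Sharp conditional scale).** *Under Assumptions A and B, the following hold.*

*(a) $\operatorname{dist}(\mu^w-\tilde\mu_n,\mathcal N)=O_P(1/n)$.*

*(b) For every unit vector $e$ and all $(\mathbf y,z^w)$-measurable predictors $\check\mu_n$,*
$$
\lim_{\tau\downarrow0}\limsup_nP\big(n|e\cdot(\mu^w-\check\mu_n)|\le\tau\big)=0.
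$$

*(c) For $\beta\in(0,1)$, let $\nu_n$ be the least number of partitions whose total probability given $\mathbf y$ is at least $\beta$. Both $\nu_n/n^{r/2}$ and $n^{r/2}/\nu_n$ are $O_P(1)$.*

*These conclusions also hold if $\mu^w$ is any measurably chosen fixed point that converges to $a^*$ in probability.*

The last sentence covers local optimizers such as Lloyd's algorithm whenever their output is consistent.

**Theorem 2.3 (Conditional limit).** *Under Assumptions A and B, the global minimizer satisfies*
$$
\mathcal L\big(\sqrt n(\mu^w-\tilde\mu_n)\mid\mathbf y,z^w\big)\rightsquigarrow N(0,V_{\mathcal N}),\qquad
V_{\mathcal N}=U(U'V^{-1}U)^{-1}U',
$$
*where the columns of $U$ form a basis of $\mathcal N$, and $V_{\mathcal N}=0$ if $s=0$.*

The limit is the fixed-partition Gaussian conditioned to lie in $\mathcal N$.

### 2.4 Examples and scope

**Standard normal data.** For $d=1$ and $K=2$, the unique optimal centroids are $\pm\sqrt{2/\pi}$. By (4.1) below, $\Gamma$ has eigenvalues $1/2$ and $1/2-1/\pi$. Here
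$$
V=\left(1-\tfrac2\pi\right)\begin{pmatrix}2&0\\0&2\end{pmatrix},\qquad
V_{\mathcal N}=\left(1-\tfrac2\pi\right)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
The centroids are independent for a fixed partition, but their limiting correlation given the sampled partition is $-1$.

**Gaussian mixtures.** Let $F_*=\sum_{k=1}^K\pi_kN(\theta_k,\sigma^2I_d)$, with all $\pi_k>0$ and $\theta$ satisfying B2. Both assumptions hold for every sufficiently small fixed $\sigma>0$. Indeed, as $\sigma\downarrow0$, all minimizers enter any given small ball about $\theta$, up to ordering. On that ball the cell faces stay away from the $\theta_k$, so the Hessian (4.1) tends uniformly to $2\operatorname{diag}(\pi_kI_d)$. This gives uniqueness and B3, and B2 is an open condition. Thus every pair $(d,K)$ occurs.

**Comparison with a Bayesian posterior.** Take a unit vector $e\in\mathcal N^\perp$. By Theorem 2.2(a), the RW probability of $|e\cdot(\mu-\tilde\mu_n(z))|\le n^{-3/4}$ tends to one. In a conjugate normal mixture with known covariance, $e\cdot\mu$ given $z$ is normal with variance at least $c/n$, so the same event has probability $O(n^{-1/4})$. The two joint laws are asymptotically singular, whatever distribution the Bayesian model places on partitions.

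**Other procedures.** Suppose the population DP-means objective $R+\lambda_0\kappa$, where $\kappa$ counts the centroids, has a unique minimizer with $K$ centroids. RW DP-means minimizes $L_n/\sum_iW_i+\lambda_0\kappa$. Its number of centroids is bounded in probability, and its optimal cost for each $\kappa$ converges. It therefore coincides with RW K-means with probability tending to one, and the theorems carry over. RW SDP-means with fixed $\Sigma_0$, in the form (4.12) of Ng and Newton's supplement, is DP-means applied to $\Sigma_0^{-1/2}y_i$. We make no claim for a positive rich-gets-richer penalty or an estimated covariance.

## 3 Details for the margin criterion

Throughout the proofs, $a$ lies in a small neighborhood of $a^*$, and $c,C$ are positive constants not depending on $n$. Put $X_n=\sqrt n(\mu^w-a^*)$.

Let $b_{kl}(a,y)\in\mathbb R^{Kd}$ have block $k$ equal to $y-a_k$, block $l$ equal to $-(y-a_l)$, and other blocks zero. Then
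$$
g_{kl}(a+h,y)-g_{kl}(a,y)=b_{kl}(a+h/2,y)\cdot h.\tag{3.1}
$$
In particular, $k_{a+h}(y)\ne k_a(y)$ implies $y\in S_a(C|h|)$.

Let $\psi_a(y)$ have block $k_a(y)$ equal to $y-a_{k_a(y)}$ and other blocks zero. Define the tight sequences
$$
\xi_n=n^{-1/2}\sum_i\psi_{a^*}(y_i),\qquad \eta_n=n^{-1/2}\sum_i(W_i-1)\psi_{a^*}(y_i).
$$

We use two standard facts (van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.6.7 and 2.14.1). A VC-subgraph class with square-integrable envelope $G$ is Donsker. The expected supremum of its centered $n$-term sums is at most $C\sqrt n\|G\|_2$, where $C$ depends only on the VC index. Our classes have bounded VC index, because their subgraphs are described by boundedly many polynomial inequalities of bounded degree.

**Lemma 3.1 (Uniform expansions).** *Under Assumption A, for any $\epsilon_n\to0$, the following hold uniformly over $a=a^*+h$ with $|h|\le\epsilon_n$.*

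*(a) $n^{-1/2}\sum_iW_i\psi_a(y_i)=\sqrt n\,\mathbb E\psi_a+\xi_n+\eta_n+o_P(1)$. The same holds with $W_i$ replaced by one and $\eta_n$ deleted.*

*(b) $\sqrt n\{m^w(z(a))-\hat m(z(a))\}=D^{-1}\eta_n+o_P(1)$.*

*(c) $n^{-1}\{L_n(a)-L_n(a^*)\}=R(a)-R(a^*)-2n^{-1/2}h\cdot(\xi_n+\eta_n)+o_P(n^{-1/2}|h|)$.*

*Proof of Lemma 3.1.* The coordinates of $\psi_a$ and the cell indicators, with or without a factor $W$, form Donsker classes. They are $L^2$-continuous at $a^*$ because the boundaries are null. Asymptotic equicontinuity gives (a).

For (b), use
$$
m_k^w-\hat m_k=\frac{\sum_{z_i=k}(W_i-1)(y_i-\hat m_k)}{\sum_{z_i=k}W_i}.
$$
Uniformly, the denominator is $n(p_k+o_P(1))$, $\hat m_k-a_k=o_P(1)$, and $\sum_{z_i=k}(W_i-1)=O_P(\sqrt n)$. Thus (b) follows from (a).

For (c), integrate (a) using $\ell_a-\ell_{a^*}=-2\int_0^1h\cdot\psi_{a^*+th}\,dt$. □

Part (b) and Lindeberg's theorem, applied conditionally on the data, give
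$$
\Delta_n=D^{-1}\eta_n+o_P(1),\qquad \mathcal L(\Delta_n\mid\mathbf y)\rightsquigarrow N(0,V).\tag{3.2}
$$

*Proof of Theorem 2.1.* **(c) implies (b).** Moving the centroids by $h$ while keeping the cells of $a^*$ increases the risk by $h'Dh$. By (3.1), reassignment then saves at most
$$
C|h|\int_{S_{a^*}(C|h|)}\langle y\rangle\,dF_*.
$$
This is $o(|h|^2)$ by Cauchy–Schwarz and (c). Lemma 3.1(c) and $L_n(\mu^w)\le L_n(a^*)$ now give $X_n=O_P(1)$.

For each fixed $M$, the probability that some observation lies in $S_{a^*}(CM/\sqrt n)$ tends to zero. Hence $P(z^w=z(a^*))\to1$, which gives (b).

**(b) implies (a).** With probability tending to one, $z^w$ is the modal partition. Conditioning on that partition changes the law in (3.2) by $o_P(1)$ in total variation.

**(a) implies (c).** By (a), for each $A$ there is $c(A)>0$ such that
$$
P(\mathcal A_n,\ e_n\cdot\Delta_n<-A)\ge c(A)P(\mathcal A_n)-o(1)\tag{3.3}
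$$
for all $(\mathbf y,z^w)$-measurable events $\mathcal A_n$ and unit vectors $e_n$.

We first show that the $(\mathbf y,z^w)$-measurable vector $\hat X_n=X_n-\Delta_n$ is tight. Since $R(\mu^w)\ge R(a^*)$, Lemma 3.1(c) and (3.2) give
$$
X_n\cdot(\xi_n+D\Delta_n)\ge-o_P(1)|X_n|.
$$
On $\mathcal A_n=\{|\hat X_n|>M,\ |\xi_n|\le A\}$, put $u_n=\hat X_n/|\hat X_n|$. Dividing by $|\hat X_n|$ yields
$$
(Du_n)\cdot\Delta_n\ge-A-\frac{|\Delta_n|(A+|\Delta_n|)}M-o_P(1).
$$
Since $\Delta_n$ is tight, $\limsup_nP(\mathcal A_n,\ (Du_n)\cdot\Delta_n<-A-1)\to0$ as $M\to\infty$. Apply (3.3) with $e_n=Du_n/|Du_n|$ and threshold $(A+1)/\min_kp_k$. We obtain $\limsup_nP(\mathcal A_n)\to0$ as $M\to\infty$, for every $A$. Thus $\hat X_n$ and $X_n$ are tight.

Now suppose (c) fails, so that $F_*(S_{a^*}(t_j))\ge ct_j^2$ for some $t_j\downarrow0$. Along $n=\lfloor t_j^{-2}\rfloor$, and for large enough $M$, the event
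$$
\mathcal A_n=\{|\hat X_n|\le M,\ \text{some }y_i\in S_{a^*}(n^{-1/2})\}
$$
has probability bounded away from zero.

On this event take the first such $i$, and let $k=z_i^w$. There is $l\ne k$ with $g_{kl}(a^*,y_i)\le\langle y_i\rangle/\sqrt n$: take the second nearest centroid of $a^*$ if $k=k_{a^*}(y_i)$, and the nearest otherwise. By (3.1),
$$
0\le\sqrt n\,g_{kl}(\mu^w,y_i)\le\langle y_i\rangle+b_{kl}(a^*,y_i)\cdot X_n+|X_n|^2/\sqrt n.
$$
Since $a_k^*\ne a_l^*$, we have $|b_{kl}(a^*,y)|\ge c\langle y\rangle$. The unit vector $e_n$ along $b_{kl}(a^*,y_i)$ is $(\mathbf y,z^w)$-measurable and satisfies $e_n\cdot\Delta_n\ge-C-M-o_P(1)$ on $\mathcal A_n$. This contradicts (3.3). □

## 4 Details for overlapping clusters

Assumptions A and B hold throughout this section.

### 4.1 Voronoi geometry

We use the standard duality between Voronoi diagrams and Delaunay triangulations (e.g., Aurenhammer and Klein, 2000). Under B2, two closed cells that meet share a face $F_{kl}$ of dimension $d-1$. The relation $\sim$ is the edge graph of the Delaunay triangulation, which is a single simplex if $K\le d+1$. This graph is unchanged by small perturbations of $a^*$.

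Moving the centroids in direction $h$ moves $F_{kl}$ outward from cell $k$ at normal speed $b_{kl}\cdot h/|a_k-a_l|$. Differentiating $\nabla R=-2\mathbb E\psi_a$, as in Pollard (1982a, Lemma C), gives
$$
\tfrac12\nabla^2R(a)=D(a)-\sum_{k<l}\frac1{|a_k-a_l|}\int_{F_{kl}(a)}b_{kl}(a,y)b_{kl}(a,y)'f(y)\,d\mathcal H^{d-1}(y).\tag{4.1}
$$
Here $D(a)$ is formed from the cell masses of $a$, and $\mathcal H^{d-1}$ is surface measure. Pollard's lemma requires a continuous density and face integrals that are finite and continuous in $a$. These follow from B1 by dominated convergence. In particular, $R$ is $C^2$ near $a^*$.

The part of $S_a(t)$ with $2^j\le\langle y\rangle<2^{j+1}$ has volume at most $Ct2^{jd}$. Summing over $j$ and using B1,
$$
\int_{S_a(t)}\langle y\rangle^2f(y)\,dy\le Ct.\tag{4.2}
$$

**Lemma 4.1 (Motions preserving the cells).** *For $a$ near $a^*$, the following hold.*

*(a) If $h\in\mathcal N(a)$ is small and $k\sim l$, then $g_{kl}(a+h,\cdot)=(1+O(|h|))g_{kl}(a,\cdot)$. Thus $a+h$ and $a$ have the same cells.*

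*(b) The vectors $b_{kl}(a^*,y)$, for $k\sim l$ and $y$ in the relative interior of $F_{kl}$, span $\mathcal N^\perp$. Also $\Gamma h=Dh$ for $h\in\mathcal N$.*

*(c) $\dim\mathcal N(a)=s$.*

*Proof of Lemma 4.1.* If $h_l=Q_{kl}(a)h_k$, then $a_k+h_k$ and $a_l+h_l$ are mirror images in the original bisector. The two affine functions in (a) therefore have the same zero set, and their gradients differ by $O(|h|)$. This proves (a).

Put $A_k(y)=(y-a_k)\cdot h_k$. Separating normal and tangential components shows that $h_l=Q_{kl}(a)h_k$ exactly when $A_k-A_l=b_{kl}\cdot h$ vanishes on the bisector. Together with (4.1), this proves (b).

If $d=1$ or $K=2$, the graph is a path, so $\dim\mathcal N(a)=d=s$. Suppose $d\ge2$ and $K\ge3$. Then $h\in\mathcal N(a)$ exactly when $A_k-A_l=c_{kl}g_{kl}(a,\cdot)$ on every edge, for some scalars $c_{kl}$.

Summing around a Delaunay triangle shows that its three scalars are equal, because its vertices are not collinear. Any two edges are connected by a chain of triangles sharing edges. Hence all $c_{kl}$ equal one scalar $c_0$, and
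$$
\Theta(y)=A_k(y)+\tfrac{c_0}2|y-a_k|^2
$$
does not depend on $k$. This polynomial lies in the $(d+2)$-dimensional span of $|y|^2$ and the affine functions, and it vanishes at every $a_k$.

Conversely, any such polynomial gives an element of $\mathcal N(a)$ through $h_k=\nabla\Theta(a_k)$, and this map is injective. By B2, the $K$ vanishing conditions have rank $\min(K,d+2)$. This proves (c). □

Since $\mathcal N(a)$ is the kernel of a smooth matrix of constant rank, we can write
$$
\mathcal N(a)=\{v+\Lambda(a)v:v\in\mathcal N\},
$$
where $\Lambda(a):\mathcal N\to\mathcal N^\perp$ is linear, smooth in $a$, and zero at $a^*$.

Fix $M\ge1$, on which constants may now depend, and write $a(x)=a^*+x/\sqrt n$. Let $a=a(x)$ and $\bar a=a+(v+\Lambda(a)v)/\sqrt n$. For $k\sim l$, Lemma 4.1(a) and (3.1) give
$$
ng_{kl}(\bar a+u/n,y)=\{1+O(n^{-1/2})\}\,ng_{kl}(a,y)+\{b_{kl}(a^*,y)+O(n^{-1/2})\}\cdot u.\tag{4.3}
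$$
This is uniform over all $y$, $|x|\le M$, $v\in\mathcal N$ with $|v|\le3M$, and $|u|\le4M\sqrt n$.

### 4.2 Sharp conditional scale

Theorem 2.2 rests on two lemmas. The first locates the fixed points, and the second measures the set of centroids that induce one partition.

Let $I=\{i:y_i\in S_{a^*}(C/\sqrt n)\}$, with $C$ so large that every other observation keeps its nearest centroid as $a(x)$ ranges over $|x|\le3M$. Let $I_k$ consist of the indices outside $I$ in cell $k$. Put $T_k=\sum_{i\in I_k}W_i$ and
$$
\mathcal G_n=\sigma\big(\mathbf y,(W_i)_{i\in I},T_1,\ldots,T_K\big).
$$
By (4.2), $\mathbb E\sum_{i\in I}\langle y_i\rangle^2=O(\sqrt n)$. We discard the event, of vanishing probability, that the observations in some $I_k$ do not affinely span $\mathbb R^d$.

With $\phi_V$ the $N(0,V)$ density, set
$$
\gamma_n(x)=\phi_V\big(D^{-1}(\Gamma x-\xi_n)\big).
$$

**Lemma 4.2 (Intensity of fixed points).** *Given $\mathcal G_n$, the points $|x|\le M$ for which $a(x)$ is a fixed point have an intensity $\rho_n$ with respect to Lebesgue measure. With probability tending to one, $\sup\rho_n\le C$. Moreover, $\int_{|x|\le M}|\rho_n-\gamma_n|=o_P(1)$.*

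*Proof of Lemma 4.2.* Let $\bar y_k^w$ and $\bar y_k$ be the weighted and unweighted means over $I_k$. Given $\mathcal G_n$, the vectors $(W_i/T_k)_{i\in I_k}$ are independent and uniform on simplices. Hence $\zeta_n=\sqrt n(\bar y^w-\bar y)$ has a log-concave density $\phi_n$ that depends only on $\mathbf y$.

Lindeberg's theorem gives $\mathcal L(\zeta_n\mid\mathbf y)\rightsquigarrow N(0,V)$. Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2). Arguing along subsequences, we obtain $\sup|\phi_n-\phi_V|=o_P(1)$.

The point $a=a(x)$ is a fixed point exactly when $\zeta_n=\Phi_n(x)$, where
$$
\Phi_{n,k}(x)=\sqrt n\Big\{a_k-\bar y_k-T_k^{-1}\sum_{i\in I:\,k_a(y_i)=k}W_i(y_i-a_k)\Big\}.
$$
The map $\Phi_n$ is $\mathcal G_n$-measurable. On each of the finitely many sets where $z(a(x))$ is constant, it is affine and injective, with Jacobian
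$$
J_n(x)=\prod_k\Big(1+T_k^{-1}\sum_{i\in I:\,k_a(y_i)=k}W_i\Big)^d=1+o_P(1)
$$
uniformly in $x$. Changing variables on each set gives $\rho_n=\phi_n(\Phi_n)J_n$, and the uniform bound follows.

For fixed $x$, the sum in $\Phi_{n,k}$ is $O_P(\sqrt n)$ and differs from its unweighted version by $O_P(n^{1/4})$. Also $T_k/|I_k|\to1$ and $|I_k|/n\to p_k$ in probability. By Lemma 3.1(a),
$$
\Phi_n(x)=-D^{-1}n^{-1/2}\sum_i\psi_{a(x)}(y_i)+o_P(1)=D^{-1}(\Gamma x-\xi_n)+o_P(1).
$$
Thus $\rho_n(x)-\gamma_n(x)=o_P(1)$ for each $x$. Fubini's theorem and bounded convergence, on the event $\sup\rho_n\le C$, finish the proof. □

Define
$$
\mathcal B_n=\{v+t:v\in\mathcal N,\ |v|\le1,\ t\in\mathcal N^\perp,\ |t|\le n^{-1/2}\},
$$
$$
\mathcal C_n(x)=\{\bar x:|\bar x|\le2M,\ z(a(\bar x))=z(a(x))\}.
$$
The volume of $\mathcal B_n$ is a constant times $n^{-r/2}$. We call $x$ *$\delta$-regular* if
$$
x+\delta\mathcal B_n\subset\mathcal C_n(x)\subset x+\delta^{-1}\mathcal B_n.
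$$
This property depends only on the data.

**Lemma 4.3 (Centroids inducing one partition).** *For every $|x|\le M$,*
$$
\lim_{\delta\downarrow0}\limsup_nP(x\text{ is not }\delta\text{-regular})=0.
$$

*Proof of Lemma 4.3.* Put $a=a(x)$ and write $\bar x-x=v+\Lambda(a)v+u/\sqrt n$, with $v\in\mathcal N$ and $u\in\mathcal N^\perp$. Then $|\Lambda(a)v|\le C|v|/\sqrt n$, and $a(\bar x)=\bar a+u/n$ in the notation of (4.3).

If $\bar x\in x+\delta\mathcal B_n$, then $|u|\le C\delta$. By (4.3), no label changes unless an observation lies in $S_a(C\delta/n)$. By (4.2), this has probability at most $C\delta$. This handles the first inclusion.

For the second, use Lemma 4.1(b) and $b_{lk}=-b_{kl}$ to choose finitely many triples $(k_j,l_j,y^j)$, with $y^j$ in the relative interior of $F_{k_jl_j}$, such that
$$
\min_jb_{k_jl_j}(a^*,y^j)\cdot u\le-3c_1|u|\qquad\text{for all }u\in\mathcal N^\perp,
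$$
for some $c_1>0$. Choose a small ball $O_j$ about $y^j$ on which $b_{k_jl_j}(a^*,\cdot)$ varies by at most $c_1$, and which for large $n$ meets only cells $k_j$ and $l_j$ of $a$.

Since $f>0$, for each fixed $A$ and large $n$ the set
$$
\{y\in O_j:0<ng_{k_jl_j}(a,y)\le A\}
$$
has probability at least $cA/n$. With probability at least $1-Ce^{-cA}$, each of these sets contains an observation, whose label is $k_j$. If $\bar x\in\mathcal C_n(x)$, these labels are unchanged, and (4.3) gives $0\le2A-c_1|u|$. Hence $\bar x\in x+C(1+A)\mathcal B_n$. Take $A$ large and then $\delta$ small. □

*Proof of Theorem 2.2.* A fixed point satisfies $\sum_iW_i\psi_{\mu^w}(y_i)=0$. If it is consistent, Lemma 3.1(a) gives $\Gamma X_n=O_P(1)+o_P(|X_n|)$. Thus $X_n$ is tight.

Given $\epsilon>0$, choose $M$ and then $\delta$ so that
$$
\Omega_n=\{\sup\rho_n\le C,\ |X_n|\le M,\ X_n\text{ is }\delta\text{-regular}\}
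$$
has probability at least $1-\epsilon$ for large $n$. This is possible by Lemma 4.3, because on $\{\sup\rho_n\le C\}$ the expected number of irregular fixed points in the ball is at most $C\int_{|x|\le M}P(x\text{ is not }\delta\text{-regular})\,dx$. Constants may now depend on $\delta$.

For any data-dependent set $H$, Lemma 4.2 gives
$$
P(\Omega_n,\ X_n\in H\mid\mathbf y)\le C\operatorname{vol}(H).\tag{4.4}
$$
Let $\mathcal Z_n$ be the set of partitions induced by $\delta$-regular points $|x|\le M$. Their sets $\mathcal C_n(x)$ are disjoint subsets of a fixed ball, each of volume at least $cn^{-r/2}$. Hence $|\mathcal Z_n|\le Cn^{r/2}$. On $\Omega_n$ we have $z^w\in\mathcal Z_n$, and $X_n$ lies in a translate of $\delta^{-1}\mathcal B_n$ determined by $(\mathbf y,z^w)$.

For (a), Markov's inequality gives $P(\Omega_n\mid\mathbf y,z^w)>1/2$ with probability at least $1-2\epsilon$. In that case each conditional median of $X_n$ lies in the corresponding coordinate projection of this translate. Therefore $\operatorname{dist}(\mu^w-\tilde\mu_n,\mathcal N)\le C/n$ with probability at least $1-3\epsilon$.

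For (b), a slab of half-width $\tau/\sqrt n$ meets any translate of $\delta^{-1}\mathcal B_n$ in volume at most $C\tau n^{-r/2}$. To see this, stretch $\mathcal N^\perp$ by $\sqrt n$, which leaves the slab with half-width at most $\tau$. Summing (4.4) over $\mathcal Z_n$ bounds the probability in (b) by $\epsilon+C\tau$. Let $\tau\downarrow0$ and then $\epsilon\downarrow0$.

For (c), put $\beta_0=\min(\beta/2,1-\beta)$. With probability at least $1-\epsilon/\beta_0$, we have $P(\Omega_n^c\mid\mathbf y)\le\beta_0$. Then $\mathcal Z_n$ has mass at least $\beta$, so $\nu_n\le Cn^{r/2}$. By (4.4), each partition receives mass at most $Cn^{-r/2}$ from $\Omega_n$, so also $\nu_n\ge\beta n^{r/2}/(2C)$. □

### 4.3 Conditional limit

A fixed point need not be a global minimizer. To identify the limit, we must show that selection for optimality does not distort the Gaussian law along $\mathcal N$.

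For $|x|\le M$, $a=a(x)$ and $|u|\le2M\sqrt n$, define
$$
H_n(x,u)=n\sum_iW_i\max_l\{-g_{k_a(y_i),l}(a+u/n,y_i)\},\qquad
\Psi_n(x,u)=\tfrac12u'D_n(x)u-H_n(x,u).
$$
Here $g_{kk}=0$, and $D_n(x)$ is $D$ with $p_k$ replaced by $n^{-1}\sum_{k_a(y_i)=k}W_i$. The term $H_n$ is the gain from reassigning observations. If $a$ is a fixed point, expanding squares gives
$$
\Psi_n(x,u)=\tfrac n2\{L_n(a+u/n)-L_n(a)\}.\tag{4.5}
$$

Let $E_n(x)$ be the event that $\Psi_n(x,u)\ge0$ for all $|u|\le2M\sqrt n$. It is defined whether or not $a(x)$ is a fixed point. It is $\mathcal G_n$-measurable, since only indices in $I$ contribute to $H_n$.

For $t\in\mathcal N^\perp$ and $v\in\mathcal N$, put
$$
\chi_n(t+v)=t+v+\Lambda(a(t))v.
$$
The centroids $a(t)$ and $a(\chi_n(t+v))$ have the same cells, and $\chi_n$ tends to the identity in $C^1$ on bounded sets.

**Lemma 4.4 (Invariance of optimality).** *For fixed $t,v$ with $|t+v|<M$,*
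$$
P\big(E_n(t)\,\triangle\,E_n(\chi_n(t+v))\big)\to0.
$$

*Proof of Lemma 4.4.* Let $x$ be either of the two points, with $a=a(x)$. In both cases $D_n(x)=D+o_P(1)$.

**Large $u$.** Put $h=u/n$. The population version of the expansion behind (4.5) is
$$
\mathbb EH_n(x,u)=\tfrac{n^2}2\big[h'D(a)h-\{R(a+h)-R(a)-\nabla R(a)\cdot h\}\big]
=\tfrac12u'(D-\Gamma)u+o(|u|^2),
$$
uniformly in $u$. Hence $\Psi_n=\frac12u'\Gamma u+o_P(1)|u|^2-(H_n-\mathbb EH_n)$.

Over $|u|\le B$, the summands of $H_n$ have envelope $CBW\langle y\rangle\mathbf 1\{y\in S_a(CB/n)\}$. By (4.2), its second moment is at most $CB^3/n$. The maximal inequality of Section 3 gives
$$
\mathbb E\sup_{|u|\le B}|H_n-\mathbb EH_n|\le CB^{3/2}.
$$
Apply Markov's inequality on the shells $2^jA\le|u|\le2^{j+1}A$ and sum over $j$. Since $\Gamma$ is positive definite, $\Psi_n(x,u)>0$ for all $A\le|u|\le2M\sqrt n$, except with probability $CA^{-1/2}+o(1)$.

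**Small $u$.** By (3.1) and (4.2), $H_n(x,u)=0$ for all $|u|\le\delta$, except with probability $C\delta$.

**Intermediate $u$.** Let $\mathcal J$ index the observations that lie in $S_a(CA/n)$ for at least one of the two values of $a$. Only these contribute to $H_n$ when $|u|\le A$. By (4.2), $\sum_{i\in\mathcal J}\langle y_i\rangle^2\le j_0$ except with probability $CA/j_0$. We work on this event, which depends only on the data.

If $k\ne l$ and $k\not\sim l$, then $g_{kl}(a^*,\cdot)>0$ on the closed cell $k$. By compactness, such pairs do not contribute for large $n$. For $k\sim l$, apply (4.3) at $t$, once with $v$ and once with zero. For an observation in cell $k$, the negative parts of the two expressions differ by $o(1)$ uniformly, since both vanish unless $ng_{kl}(a(t),y_i)$ is bounded. Thus
$$
\sup_{|u|\le A}|H_n(t,u)-H_n(\chi_n(t+v),u)|=o_P(1).
$$

Define
$$
\vartheta_n=\sup_{\delta\le|u|\le A}\frac{2H_n(t,u)}{u'Du}.
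$$
Fix $\epsilon\in(0,1/2)$. Outside the exceptional events above and one of probability $o(1)$, both optimality events hold if $\vartheta_n<1-\epsilon$, and both fail if $\vartheta_n>1+\epsilon$.

It remains to exclude near ties. If $\mathcal J$ is empty, then $\vartheta_n=0$. Otherwise, given $\mathbf y$, the variable $\vartheta_n$ is homogeneous of degree one in $(W_i)_{i\in\mathcal J}$. It is therefore the product of $T=\sum_{i\in\mathcal J}W_i$ and a variable independent of $T$. Since $T$ is gamma with shape between $1$ and $j_0$, the density of $\log T$ is bounded by a constant $C(j_0)$. Consequently
$$
P(|\vartheta_n-1|\le\epsilon\mid\mathbf y)\le C(j_0)\log\frac{1+\epsilon}{1-\epsilon}.
$$
Let $n\to\infty$, then $\epsilon\downarrow0$, then $\delta\downarrow0$ and $j_0\to\infty$, and finally $A\to\infty$. □

*Proof of Theorem 2.3.* If $s=0$, the result follows from Theorem 2.2(a). Assume $s\ge1$.

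First, $L_n(a(x))$ almost surely has a unique minimizer over $|x|\le M$. Up to a term free of $a$, it is a $\mathcal G_n$-measurable function of $a$ minus $2\sum_kT_ka_k\cdot\bar y_k^w$. The minimum of this expression is concave in $\bar y^w$, and each minimizer supplies a distinct supergradient. A concave function is differentiable almost everywhere, and $\bar y^w$ has a conditional density, so uniqueness follows.

By (4.5), at most one fixed point in the ball satisfies $E_n(x)$. When $|X_n|\le M$, that point is $X_n$.

For data-dependent measures or densities, write $\approx$ when their expected total variation distance vanishes as $n\to\infty$ and then $M\to\infty$. Put $q_n(x)=P(E_n(x)\mid\mathbf y)$. Tightness of $X_n$ and Lemma 4.2 give
$$
\mathcal L(X_n\mid\mathbf y)\approx\mathbf 1_{\{|x|\le M\}}\mathbb E[\rho_n(x)\mathbf 1_{E_n(x)}\mid\mathbf y]\approx\mathbf 1_{\{|x|\le M\}}\gamma_n(x)q_n(x).\tag{4.6}
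$$
The second step passes from convergence in probability to convergence in mean. This is valid because $\int\rho_n\mathbf 1_{E_n}\le1$ and $\int\gamma_n$ is a finite constant.

Before rescaling, $\chi_n$ is a fixed local diffeomorphism at $a^*$. With probability tending to one, we can therefore write $X_n=\chi_n(t_n+v_n)$, with $(t_n,v_n)$ not depending on $M$. On this event $z^w=z(a(t_n))$.

Change variables in (4.6). By Lemma 4.4 and bounded convergence, we may replace $q_n(\chi_n(t+v))$ by $q_n(t)$. Since $\xi_n$ is tight, $\mathbb E\int_{|x|>M}\gamma_n\to0$ as $M\to\infty$, uniformly in $n$. We may thus enlarge $\{|t+v|\le M\}$ to $\{|t|\le M\}$. Using $\Gamma v=Dv$, we obtain
$$
\mathcal L(t_n,v_n\mid\mathbf y)\approx\mathbf 1_{\{|t|\le M\}}\,q_n(t)\,\phi_V(v+\tau_n(t)),\qquad \tau_n(t)=D^{-1}(\Gamma t-\xi_n).
$$

Let $\mathsf P$ be the projection onto $\mathcal N$ that is orthogonal for the inner product defined by $V^{-1}$. Put $\omega_n=v_n+\mathsf P\tau_n(t_n)$. In the variables $(t,\omega)$, the last measure factors into a measure in $t$ and $N(0,V_{\mathcal N})$. Comparing marginals,
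$$
\mathcal L(t_n,\omega_n\mid\mathbf y)\approx\mathcal L(t_n\mid\mathbf y)\otimes N(0,V_{\mathcal N}).
$$
Neither side depends on $M$, and $z^w$ is a function of $(\mathbf y,t_n)$ with probability tending to one. Hence $\mathcal L(\omega_n\mid\mathbf y,z^w)$ converges to $N(0,V_{\mathcal N})$ in total variation, in probability.

Finally, $X_n=t_n+v_n+O_P(n^{-1/2})$. By Theorem 2.2(a), $t_n$ is within $o_P(1)$ of a $(\mathbf y,z^w)$-measurable vector. It follows that
$$
X_n=\bar X_n+\omega_n+o_P(1)
$$
for some $(\mathbf y,z^w)$-measurable $\bar X_n$. Each coordinate of $N(0,V_{\mathcal N})$ has the unique median zero, so $\sqrt n(\tilde\mu_n-a^*)=\bar X_n+o_P(1)$. Subtracting proves the theorem. □

## References

Ash, P. F. and Bolker, E. D. (1985). "Recognizing Dirichlet tessellations." *Geometriae Dedicata*, 19: 175–206.

Aurenhammer, F. and Klein, R. (2000). "Voronoi diagrams." In *Handbook of Computational Geometry*, 201–290. Elsevier.

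Chen, Y. T. and Witten, D. M. (2023). "Selective inference for k-means clustering." *Journal of Machine Learning Research*, 24. arXiv:2203.15267.

Cule, M. and Samworth, R. (2010). "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density." *Electronic Journal of Statistics*, 4: 254–270.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Hartvigsen, D. (1992). "Recognizing Voronoi diagrams with linear programming." *ORSA Journal on Computing*, 4(4): 369–374.

Levrard, C. (2015). "Nonasymptotic bounds for vector quantization in Hilbert spaces." *The Annals of Statistics*, 43(2): 592–619.

Lyddon, S., Holmes, C., and Walker, S. (2019). "General Bayesian updating and the loss-likelihood bootstrap." *Biometrika*, 106(2): 465–478.

Ng, T. L. and Newton, M. A. (n.d.). "Random weighting in finite or countable mixture models." Manuscript and supplementary material, University of Wisconsin-Madison.

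Pollard, D. (1982a). "A central limit theorem for k-means clustering." *The Annals of Probability*, 10(4): 919–926.

Pollard, D. (1982b). "Quantization and the method of k-means." *IEEE Transactions on Information Theory*, 28(2): 199–205.

Schoenberg, F. P., Ferguson, T., and Li, C. (2003). "Inverting Dirichlet tessellations." *The Computer Journal*, 46(1): 76–83.

Shamir, O. and Tishby, N. (2008). "On the reliability of clustering stability in the large sample regime." *Advances in Neural Information Processing Systems*, 21.

Skovgaard, I. M. (1990). "On the density of minimum contrast estimators." *The Annals of Statistics*, 18(2): 779–789.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
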